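# Incremental Abductive EBL Without Enumerating the Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's IA-EBL learns a specialization of a Horn theory with a polynomial mistake bound, provided that all $D$ explanations of an example can be listed. This article describes a learner, SA-EBL, that asks only for a random explanation consistent with some labeled examples. For every fixed $\epsilon>0$, it has a polynomial mistake bound and makes $D^{\epsilon}$ such requests, up to a polynomial factor. The exchange between mistakes and requests is optimal: with $k$ target rules and $k^C\ln D$ mistakes, the best exponent of $D$ tends to $1/C$ as $k$ grows. For propositional theories the requests can be answered directly. It follows that polynomial-size DNF over $v$ variables can be learned with polynomially many mistakes in time $2^{\epsilon v}$, up to a polynomial factor.

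**Keywords.** explanation-based learning, mistake bounds, intractable theories, Winnow, DNF

## 1. Introduction

Cohen (1994) described an incremental algorithm, IA-EBL, that specializes an overgeneral theory $T_0$ by weighting the rules obtained from explanations of the examples. On targets of size $n$, it makes at most $3n\log_2(|T_0|+1)+2$ mistakes.

A disadvantage of IA-EBL is that it generates every explanation of every example. Its running time is polynomial only if the theory is *tractable*, meaning that this can be done in polynomial time. Cohen points out that even a propositional theory may fail this test, and leaves the limitation open.

This article describes an alternative called SA-EBL (sampling abductive EBL), which keeps a polynomial mistake bound while examining an arbitrarily small power of the number of explanations. It classifies new examples with a polynomial-size list of rules.

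SA-EBL is first analyzed in the mistake-bound model, with enumeration replaced by a sampling operation. We then show that no learner makes essentially better use of this operation. Finally, we implement the operation for propositional theories, which gives a result with no assumption on the number of proofs or on the cost of sampling.

## 2. Background

### 2.1. Description of IA-EBL

Let $T_0$ be a Horn theory with $|T_0|$ clauses. Explanation-based generalization turns each proof of an example $x$ into a rule. Let $\mathcal E_x$ be the set of these rules, and say that $R$ *explains* $x$ if $R\in\mathcal E_x$. We write $D$ for an upper bound on $|\mathcal E_x|$.

The size of a rule is the number of nodes in its explanation structure. Lemma 1 of Cohen (1994) states that

$$\sum_R (|T_0|+1)^{-size(R)}\le 1. \tag{1}$$

A *target theory* $T_s$ is a nonempty set of at most $k$ rules, of total size at most $n$. An example is positive exactly when some rule of $T_s$ explains it.

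IA-EBL takes the terms of (1) as initial weights, and predicts by comparing the weight of $\mathcal E_x$ with a threshold. The weights in $\mathcal E_x$ are doubled after a false negative and set to zero after a false positive.

### 2.2. Discussion of IA-EBL

Enumeration serves two purposes in IA-EBL. It solves the problem of finding a single rule that fits the data. It also solves a credit assignment problem, since the learner is not told which target rule accounts for a positive example.

The first problem is present even when $k=1$, and its difficulty depends on the theory. We isolate it as a primitive operation, and ask how often that operation is needed to solve the second. Simply sampling $\mathcal E_x$ is not enough, because the correct rule may appear only once in $D$ draws.

## 3. A formal model of learning from sampled explanations

We use Littlestone's (1988) protocol, in which the learner repeatedly receives an example, predicts its label, and is told the label. The presentation may be infinite, and may be chosen by an adversary who sees the learner's current state. Examples have at most $N\ge1$ bits. The learner can generate uniform random integers.

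Fix a *weighting* $\mu$ that gives each rule a positive weight, with every $\mu(\mathcal E_x)$ finite. For sets of examples $A\neq\emptyset$ and $B$, let $V(A,B)$ be the set of rules that explain all of $A$ and none of $B$. The learner consults the theory through two operations.

- MATCH$(R,x)$ reports whether $R$ explains $x$.
- DRAW$(A,B)$ returns a member of $V(A,B)$ with probability proportional to $\mu$, independently on each call. It returns *none* if the set is empty.

For a tractable theory and efficiently computable weights, both operations take polynomial time: one lists the explanations and filters them.

The *rarity* of a rule is

$$\rho(R)=\max_{x:\,R\in\mathcal E_x}\frac{\mu(\mathcal E_x)}{\mu(R)},$$

with $\rho(R)=1$ if $R$ explains nothing. The uniform weighting has $\rho(R)\le D$. By (1), the *standard weighting* $\mu(R)=(|T_0|+1)^{-size(R)}+1/D$ has $\mu(\mathcal E_x)\le2$, and hence

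$$\rho(R)\le 2\min\{D,\ (|T_0|+1)^{size(R)}\}. \tag{2}$$

## 4. A sampling version of IA-EBL

Suppose that each false negative multiplied the weights of its explanations by $1+\alpha$. A rule that explains a set $F$ of false negatives would then have gained the factor

$$(1+\alpha)^{|F|}=\sum_{A\subseteq F}\alpha^{|A|}.$$

This suggests storing one weight for each set $A$, to be shared among the rules of $V(A,B)$, where $B$ is the set of false positives. We call a stored set a *cell*.

Two effects keep the number of cells small. A large $\alpha$ makes false negatives scarce, so there are few small cells. A large cell is needed only if its weight is large, and the total weight is bounded, so few large cells have to be kept.

Table 1 gives the algorithm. Repeated occurrences of an example count as distinct members of a cell. Sampled frequencies are deliberately adjusted upward, so that sampling error does not reduce the share of a target rule.

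**Table 1. The SA-EBL learning algorithm.**

> The parameters are integers $\alpha\ge2$ and $d\ge1$, the size bound $N$, and $\delta\in(0,1)$. The state consists of a set $B$, cells $A$ with weights $w_A$, and a list of rules called the *panel*. All are initially empty. Write $W=\sum_A w_A$.
>
> **Predict.** If there are no cells, predict 0. Otherwise predict 1 exactly when $W$ times the fraction of the panel that explains $x$ is at least 1.
>
> **Update.** Do nothing after a correct prediction. After the $t$-th mistake, made on $x$:
>
> 1. Set $q=\lceil 24\alpha W\rceil$ and $h=q^2(N+t+\lceil\ln(1/\delta)\rceil)$. For each cell $A$, call DRAW$(A,B)$ $h$ times. Let $f_A$ be the fraction of the results that explain $x$.
> 2. If $x$ is positive, keep each existing cell $A$ and add the cell $A\cup\{x\}$ with weight $\alpha(f_A+1/q)w_A$. Also add the cell $\{x\}$ with weight $2/3$. If $x$ is negative, add it to $B$ and multiply each $w_A$ by $1-f_A+1/q$.
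> 3. Delete each cell for which $w_A<\frac23\alpha^{|A|-1}/d$ or DRAW$(A,B)$ returns *none*.
> 4. Recompute $q$ and $h$ from the new $W$. Form a new panel of $h$ independent rules. Each is obtained by choosing $A$ with probability $w_A/W$ and calling DRAW$(A,B)$.

## 5. Results

### 5.1. Formal results

The main result bounds both the mistakes and the number of explanations examined.

**Theorem 1.** *Let $T_0$ be any theory, tractable or not. Let $T_s$ have at most $k$ rules, each of rarity at most $d$. Define*

$$M=(\alpha+2)\sum_{R\in T_s}\bigl(3+\log_\alpha\rho(R)\bigr),\qquad \kappa=\min\left\{1,\ \frac{\ln(ek)}{\ln(\alpha k)}\right\}.$$

*On any presentation of $T_s$, with probability at least $1-\delta$:*

1. *SA-EBL makes at most $M$ mistakes.*
2. *All its updates together use $d^{\kappa}\cdot\mathrm{poly}(M,N,\log(1/\delta))$ calls to DRAW and MATCH. Their remaining computation has the same bound, up to a factor polynomial in $\log d$.*
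3. *Each prediction uses $\mathrm{poly}(M,N,\log(1/\delta))$ calls to MATCH and none to DRAW.*

**Proof.** Let $P$ and $E$ count the false negatives and false positives so far, and put $\gamma=1/(24\alpha)$. Let $\phi_A(x)$ be the probability that DRAW$(A,B)$ explains $x$, and define the *score*

$$S(x)=\sum_A w_A\phi_A(x).$$

Call a run *accurate* if two conditions hold in every update. In step 1, $|f_A-\phi_A(x)|\le1/q$ for every cell. In step 4, for every possible example $x'$, the fraction of the panel that explains $x'$ is within $1/q$ of $S(x')/W$.

We will need four lemmas.

**Lemma 1.** *The run is accurate with probability at least $1-\delta$.*

*Proof.* Given the past, each estimate averages $h$ independent Boolean variables. By Hoeffding's (1963) inequality, it misses its mean by more than $1/q$ with probability at most $2e^{-2h/q^2}\le 2\delta e^{-2N-2t}$. The $t$-th update involves at most $2^{t-1}$ cells in step 1, and fewer than $2^{N+1}$ possible examples in step 4. The total failure probability is at most

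$$\sum_{t\ge1}2\delta e^{-2N-2t}\,(2^{t-1}+2^{N+1})<\delta. \qquad ■$$

Assume from now on that the run is accurate. Since $W/q\le\gamma$, a false negative has $S(x)<1+\gamma$, and a false positive has $S(x)\ge1-\gamma$.

**Lemma 2.** *Each $R\in T_s$ explains fewer than $3+\log_\alpha\rho(R)$ false negatives.*

*Proof.* Let $A$ be the set of false negatives so far that $R$ explains. We show by induction that, once $A$ is nonempty, it is a cell and

$$u:=w_A\,\frac{\mu(R)}{\mu(V(A,B))}\ \ge\ \frac23\cdot\frac{\alpha^{|A|-1}}{\rho(R)}. \tag{3}$$

The rule $R$ lies in $V(A,B)$, because it explains no negative example. There are four cases.

- At the first false negative $x$ that $R$ explains, the cell $\{x\}$ receives weight $2/3$. Since $V(\{x\},B)\subseteq\mathcal E_x$, (3) holds.
- At a later false negative $x$ that $R$ explains, we pass from $A$ to $A\cup\{x\}$. The denominator of $u$ is multiplied by $\phi_A(x)>0$, and the weight by at least $\alpha\phi_A(x)$. Thus $u$ grows by a factor of at least $\alpha$.
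- At any other false negative, $u$ does not change.
- At a false positive $x$, the denominator is multiplied by $1-\phi_A(x)>0$, and the weight by at least as much. Thus $u$ does not decrease.

In every case the cell survives step 3, since $R\in V(A,B)$, $w_A\ge u$ and $\rho(R)\le d$. This proves (3).

Now suppose that $|A|=c\ge1$ when another false negative $x$ explained by $R$ arrives. Then

$$u\le w_A\phi_A(x)\le S(x)<1+\gamma\le\tfrac23\alpha.$$

By (3), $\alpha^{c-2}<\rho(R)$, so $c+1<3+\log_\alpha\rho(R)$. ■

**Lemma 3.** *At all times $E\le(\alpha+1)P$ and $W\le(\alpha+1)P$.*

*Proof.* A false negative raises $W$ by at most

$$\alpha\bigl(S(x)+2\gamma\bigr)+\tfrac23\ \le\ \alpha(1+3\gamma)+\tfrac23\ =\ \alpha+\tfrac{19}{24}.$$

A false positive lowers $W$ by at least $S(x)-2\gamma\ge1-3\gamma$. Deleting cells can only lower it further. Hence

$$0\le W\le(\alpha+\tfrac{19}{24})P-(1-3\gamma)E.$$

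For $\alpha\ge2$ we have $(\alpha+1)(1-3\gamma)\ge\alpha+\frac{13}{16}>\alpha+\frac{19}{24}$, and both claims follow. ■

Every false negative is explained by a target rule, so Lemma 2 gives $(\alpha+2)P\le M$. Lemma 3 then gives $P+E\le M$, which is part 1, and also $W\le M$.

**Lemma 4.** *After each update there are at most $41M^2d^{\kappa}$ cells.*

*Proof.* Let $n_a$ be the number of cells of cardinality $a$, and put $J=3+\log_\alpha d$. Lemma 2 gives $P\le kJ$, so

$$n_a\le\binom Pa\le\frac{(kJ)^a}{a!}\le k^ae^J. \tag{4}$$

Each of these cells has weight at least $\frac23\alpha^{a-1}/d$, and the total weight is at most $M$. Therefore

$$n_a\le 2\alpha Md\,\alpha^{-a}. \tag{5}$$

Summing (5) over $a\ge1$ gives at most $4Md$ cells, which settles the case $\kappa=1$.

Otherwise, let $\theta=\ln k/\ln(\alpha k)$, so that $k^{1-\theta}=\alpha^{\theta}$. Raise (4) to the power $1-\theta$ and (5) to the power $\theta$, and multiply. The factors that depend on $a$ cancel, leaving

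$$n_a\le 2\alpha M\,e^{J(1-\theta)}d^{\theta}.$$

Since $J(1-\theta)\le3+\ln d/\ln(\alpha k)$, this is at most $2e^3\alpha Md^{\kappa}$. Finally, $a$ takes at most $P$ values, $\alpha P\le M$, and $2e^3<41$. ■

There are at most $M$ updates, and $\alpha,W\le M$. Thus $h$ is always polynomial in $M$, $N$ and $\log(1/\delta)$, which proves part 3.

An update makes $O(h)$ calls for each cell and $h$ calls for the panel, so Lemma 4 bounds the number of calls. The multipliers in step 2 are integer multiples of $1/h$. All weights therefore share a denominator with polynomially many bits, which bounds the arithmetic and proves part 2. ■

Substituting (2) puts the result in the terms of Cohen's theorem.

**Corollary 1.** *Use the standard weighting and $d=2D$. The following bounds hold with probability at least $1-\delta$, with polynomial factors omitted from the numbers of calls.*

*(a) With $\alpha=4$, SA-EBL makes at most*

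$$3\min\{n\log_2(|T_0|+1),\ k\log_2D\}+21k$$

*mistakes, and its updates use $D^{\ln(ek)/\ln(4k)}$ calls. This exponent is less than 1.*

*(b) For fixed $\epsilon\in(0,1]$ and $\alpha=\lceil(ek)^{1/\epsilon}/k\rceil$, it makes*

$$O\bigl(k^{1/\epsilon-1}\,n\log(|T_0|+1)\bigr)$$

*mistakes, and its updates use $D^{\epsilon}$ calls.*

On a tractable theory, part (a) gives polynomial time and the leading term of Cohen's bound. Part (b) shows, for instance, that allowing $O(k)$ times as many mistakes replaces $D$ by $\sqrt D$.

### 5.2. A matching lower bound

The extra mistakes in part (b) cannot be avoided by a learner that consults the theory only through DRAW and MATCH, however much other computation it does.

**Theorem 2.** *Let $k,\alpha\ge2$ and $j\ge1$ be integers, and let $m=\alpha kj$. There is a family of problems with $m$ examples, at most $k$ target rules, the uniform weighting, and at most $k(e\alpha k)^j$ rules in all, for which the following holds. Suppose that on every problem in the family a learner, with probability at least $3/4$, makes fewer than $m/2$ mistakes and at most $Q$ calls. Then $Q\ge k^j/4$.*

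**Proof.** The examples are tokens $x_1,\dots,x_m$, presented in order. The theory has one clause $concept(X)\leftarrow p_R(X)$ for each rule $R$, where $p_R$ is operational. Calls may mention any of the examples, including future ones.

For each set $A$ of examples with $1\le|A|\le j$, there are $k^{j+1-|A|}$ *decoy* rules that explain exactly $A$. There are also $k^{j+1}$ *spare* rules. The total number of rules is

$$\sum_{a=0}^j\binom ma k^{j+1-a}\le k^{j+1}\sum_{a=0}^j\frac{(\alpha j)^a}{a!}\le k(e\alpha k)^j.$$

Choose a problem at random as follows. The target rules $R_1,\dots,R_k$ are distinct spare rules, chosen uniformly. Each example is independently positive with probability $1/2$. Each positive example receives an independent uniform color in $\{1,\dots,k\}$. The rule $R_i$ explains the examples of color $i$, and the other spare rules explain nothing.

Consider an *ideal run*, which has the same labels, but in which both operations answer as if no spare rule explained anything. If the learner attempts more than $Q$ calls in this run, we stop it and predict 0 thereafter. Each label is independent of everything seen before it is revealed. The number of mistakes is therefore binomial with parameters $m$ and $1/2$, and is below $m/2$ with probability at most $1/2$.

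Condition on the labels and on the whole ideal run. The colors and the identities of the target rules are still uniform and independent. We couple each ideal answer to a real one so that they differ with probability at most $k^{-j}$.

For MATCH$(R,x)$, the answers can differ only if $R$ is a target rule. This has probability at most $k/k^{j+1}=k^{-j}$.

For DRAW$(A,B)$, both answers are *none* if $A$ meets $B$. Otherwise, let $g$ be the number of decoys in $V(A,B)$. The real set consists of these decoys and at most one target rule. It can contain a target rule only if all members of $A$ are positive and have the same color, which has probability at most $k^{1-|A|}$. When it does, the real operation returns that rule with probability $1/(g+1)$, and otherwise copies the ideal answer. There are two cases.

- If $|A|>j$, the answers differ with probability at most $k^{1-|A|}\le k^{-j}$.
- If $|A|\le j$, the decoys made for $A$ show that $g\ge k^{j+1-|A|}$. The answers differ with probability at most $k^{1-|A|}/g\le k^{-j}$.

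By a union bound, the two runs agree through their first $Q$ calls except with probability $Qk^{-j}$. The real run therefore succeeds with probability at most $1/2+Qk^{-j}$. This must be at least $3/4$. ■

Together, the two theorems determine the best exponent.

**Corollary 2.** *Fix $C>1$ and $\epsilon>0$, then a sufficiently large $k$, and let $D\to\infty$. Under the uniform weighting, consider learners that with probability at least $3/4$ make at most $k^C\ln D$ mistakes and at most $Q$ calls per example. Then*

$$Q=D^{1/C+\epsilon}\,\mathrm{poly}(N)\ \text{ is sufficient, and }\ Q\ge D^{1/C-\epsilon}\ \text{ is necessary.}$$

*The lower bound holds with $N=O(\log\log D)$, and it also holds for $C=1$.*

**Proof.** For the upper bound, use Theorem 1 with $d=D$, $\delta=1/4$ and $\alpha=\lfloor k^{C-1}\rfloor$. Once $\ln\alpha\ge4$ and $\ln D\ge12$,

$$M\le(\alpha+2)k(3+\log_\alpha D)\le \alpha k\ln D\le k^C\ln D.$$

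The exponent $\kappa$ tends to $1/C$ as $k$ grows. For fixed $k$, any polynomial in $M$ is $D^{o(1)}$.

For the lower bound, use Theorem 2 with

$$\alpha=\lceil k^{C-1}\ln^2k\rceil,\qquad j=\left\lfloor\frac{\ln(D/k)}{\ln(e\alpha k)}\right\rfloor.$$

There are at most $D$ rules. Since $\ln(e\alpha k)=O(\ln k)$, we have $m/2>k^C\ln D$ for large $k$ and $D$. The learner is allowed $mQ$ calls in all, so

$$mQ\ge \frac{k^j}{4}\ge\frac1{4k}\,(D/k)^{\ln k/\ln(e\alpha k)}.$$

This exponent also tends to $1/C$. For fixed $k$ there are only $m=O(\log D)$ examples, which gives both the bound on $Q$ and the bound on $N$. ■

The case $C=1$ says that, for large $k$, the cost of full enumeration is nearly unavoidable if only $k\ln D$ mistakes are allowed.

### 5.3. Propositional theories

Theorem 1 counts calls to DRAW, and a call may itself be expensive. We now account for the whole running time in the case that Cohen gives as an example of intractability.

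Call a theory *$v$-bounded* if the following two conditions hold.

- Each example $x$ determines, in polynomial time, a set $lit(x)$ of at most $v$ operational literals.
- Each rule $R$ has a body of at most $size(R)$ literals, and explains $x$ exactly when its body is contained in $lit(x)$.

Every propositional Horn theory with $v$ operational atoms is $v$-bounded. Such a theory can produce $2^v$ different rules from one example. For instance, take the goal $g_0$, the fact $g_v$, and the clauses $g_{i-1}\leftarrow g_i$ and $g_{i-1}\leftarrow a_i\wedge g_i$ for $1\le i\le v$.

**Theorem 3.** *For each $\epsilon\in(0,1]$ there is a constant $c=O(\epsilon^{-1}\log(2/\epsilon))$ with the following property. Given $k$, a randomized learner for any $v$-bounded theory makes, with probability at least $1-\delta$, at most*

$$M'=(2k)^c\,n\log_2(2v)$$

*mistakes, and spends total time $2^{\epsilon v}\,\mathrm{poly}(M',N,v,\log(1/\delta))$ on updates. Each prediction takes time polynomial in the same quantities.*

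**Proof.** We run SA-EBL with every set $U$ of literals treated as a rule, which explains $x$ when $U\subseteq lit(x)$. The bodies of the target rules are among these sets. The weighting will strongly favor long conjunctions, which makes rejection sampling affordable.

Let $\lambda$ be the least positive integer with $\log_2(e\lambda)/\lambda\le\epsilon/2$. Then $\lambda=O(\epsilon^{-1}\log(2/\epsilon))$. Call $U$ *short* if $|U|\le v/\lambda$, and define

$$\mu(U)=\frac{\lambda^{|U|}}{(1+\lambda)^v}+\begin{cases}v^{-|U|}&\text{if $U$ is short,}\\0&\text{otherwise.}\end{cases}$$

*Rarity.* The subsets of $lit(x)$ have total weight at most $1+(1+1/v)^v<4$. Every set therefore has rarity at most $d=4(1+\lambda)^v$. A short set also has rarity at most $4v^{|U|}$, while any other set satisfies $v<\lambda|U|$. In both cases,

$$\log_2\rho(U)\le2+|U|\max\{\log_2v,\ \lambda\log_2(1+\lambda)\}. \tag{6}$$

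*Implementing DRAW.* Let $I=\bigcap_{x\in A}lit(x)$. If $I\subseteq lit(y)$ for some $y\in B$, then $V(A,B)$ is empty and we return *none*. Otherwise $I$ itself belongs to $V(A,B)$.

List the short members of $V(A,B)$ by examining the short subsets of $I$. The number of these subsets is at most

$$\sum_{i\le v/\lambda}\binom vi\le\lambda^{v/\lambda}(1+1/\lambda)^v\le(e\lambda)^{v/\lambda}\le2^{\epsilon v/2}.$$

Let $Z_1$ be the sum of $v^{-|U|}$ over the list, and let $Z_2=(1+\lambda)^{|I|-v}$. Repeat the following round until it returns a set.

- With probability $Z_1/(Z_1+Z_2)$, return a listed set, chosen in proportion to $v^{-|U|}$.
- Otherwise, keep each literal of $I$ independently with probability $\lambda/(1+\lambda)$. Return the result if it lies in $V(A,B)$.

A round returns each $U\in V(A,B)$ with probability exactly $\mu(U)/(Z_1+Z_2)$, so the output has the required distribution. The second branch succeeds whenever it keeps all of $I$. Each round therefore succeeds with probability at least

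$$\left(\frac{\lambda}{1+\lambda}\right)^v\ge e^{-v/\lambda}\ge2^{-\epsilon v/2}.$$

*Total cost.* Take $\alpha=\lceil(ek)^{2\log_2(1+\lambda)/\epsilon}\rceil$. Then

$$\kappa\le\frac{\ln(ek)}{\ln\alpha}\le\frac{\epsilon}{2\log_2(1+\lambda)},\qquad\text{so}\qquad d^{\kappa}\le4\cdot2^{\epsilon v/2}.$$

Apply Theorem 1 with failure probability $\delta/2$. By (6), the number of mistakes is at most

$$(\alpha+2)\bigl(5k+n\max\{\log_2v,\ \lambda\log_2(1+\lambda)\}\bigr),$$

which is at most $M'$ for a suitable $c$ of the stated order.

The number of calls is at most a bound $K$ equal to $2^{\epsilon v/2}$ times a polynomial. A call to DRAW needs more than $\lceil2^{\epsilon v/2}\ln(2K/\delta)\rceil$ rounds with probability at most $\delta/(2K)$, and MATCH is a subset test. A union bound over the calls gives the stated time. ■

An assignment to $v$ Boolean variables makes exactly $v$ literals true. Taking these as $lit(x)$, and the terms of a formula as the target rules, gives the following consequence.

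**Corollary 3.** *For every fixed $\epsilon>0$, $k$-term DNF over $v$ variables can be learned with $\mathrm{poly}(k,v)$ mistakes, total update time $2^{\epsilon v}\,\mathrm{poly}(k,v)$, and prediction time $\mathrm{poly}(k,v)$, with probability at least $1-2^{-v}$.*

### 5.4. Summary of results

A polynomial mistake bound requires only $D^\epsilon$ sampled explanations, up to a polynomial factor. For large $k$, Corollary 2 identifies the best exponent at each mistake bound $k^C\ln D$. For propositional theories the saving holds in actual running time, where the worst-case factor $2^v$ of IA-EBL becomes $2^{\epsilon v}$.

## 6. Related work

The accounting in Lemmas 2 and 3 adapts Littlestone's (1988) analysis of WINNOW1, which already allows an arbitrary promotion factor. Weighting rules by size is due to Cohen (1994). Mistake bounds logarithmic in the number of active attributes, like $k\log D$, appear in Blum, Hellerstein and Littlestone (1995). Sharper constants for Winnow are given by Auer and Warmuth (1998), and we claim no improvement on them. All of these learners examine every active attribute. The exchange of one kind of mistake for the other was studied by Helmbold, Littlestone and Long (2000).

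Several methods run Winnow over exponentially many attributes. Maass and Warmuth (1998) group attributes of equal weight, which is efficient for classes such as boxes in fixed dimension. Cells are related to their groups, but they overlap and are pruned by weight. Chawla, Li and Scott (2001) estimate Winnow's sums by Markov chain sampling, with guarantees that depend on the mixing time. Khardon, Roth and Servedio (2005) show that simulating Winnow exactly over all conjunctions is computationally hard.

The closest recent work is that of Patel and Vempala (2026), on PAC learning intersections of halfspaces with a margin. They guess a few examples accounted for by one halfspace, and sample a halfspace consistent with these and with many examples of the opposite label. DRAW is an abstract form of that step. Taking $\ln\alpha\approx\sqrt{\ln d\,\ln(ek)}$ in Theorem 1 gives a cost of $\exp(O(\sqrt{\ln d\,\ln(ek)}))$ times a polynomial, which has the form of their bound. Their analysis uses independent examples and boosting, and its sample bound is of the same superpolynomial order as its running time. Theorem 1 applies to adversarial presentations and arbitrary rules, covers polynomial mistake bounds, and attains the optimal exponent.

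For polynomial-size DNF, the algorithms of Bshouty (1996) and of Klivans and Servedio (2004) are much faster than Corollary 3, running in time $2^{\tilde O(v^{1/2})}$ and $2^{\tilde O(v^{1/3})}$. Their bounds on mistakes or examples are of those same orders. We know of no earlier algorithm that combines polynomially many mistakes with time $2^{\epsilon v}$ for every $\epsilon>0$. Klivans and Servedio (2006) study a similar exchange between time and mistakes for decision lists. The biased weighting of Section 5.3 was suggested by the use of the hard-core model in the container method (Campos & Samotij, 2024).

## 7. Conclusions

SA-EBL shows that an incremental learner can specialize a theory with a polynomial mistake bound while seeing very few of the explanations. Its hypothesis is a threshold vote of polynomially many rules, so classifying an example requires no search for proofs.

Some limitations remain. SA-EBL is randomized and needs bounds on example size and rarity. Its additive term in Corollary 1(a) is $21k$, where Cohen's is 2. For a general first-order theory, its running time depends on the cost of DRAW. Finally, Theorem 2 concerns access through DRAW and MATCH only. It leaves open whether DNF can be learned with polynomially many mistakes in time $2^{o(v)}$.

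## References

Auer, P., & Warmuth, M. K. (1998). Tracking the best disjunction. *Machine Learning, 32*.

Blum, A., Hellerstein, L., & Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences, 50*.

Bshouty, N. H. (1996). A subexponential exact learning algorithm for DNF using equivalence queries. *Information Processing Letters, 59*.

Campos, M., & Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv preprint.

Chawla, D., Li, L., & Scott, S. (2001). Efficiently approximating weighted sums with exponentially many terms. In *Proceedings of the Fourteenth Annual Conference on Computational Learning Theory*.

Cohen, W. W. (1994). Incremental abductive EBL. *Machine Learning, 15*, 5–24.

Helmbold, D. P., Littlestone, N., & Long, P. M. (2000). Apple tasting. *Information and Computation, 161*.

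Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*.

Khardon, R., Roth, D., & Servedio, R. A. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research, 24*.

Klivans, A. R., & Servedio, R. A. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences, 68*.

Klivans, A. R., & Servedio, R. A. (2006). Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research, 7*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

Maass, W., & Warmuth, M. K. (1998). Efficient learning with virtual threshold gates. *Information and Computation, 141*.

Patel, S., & Vempala, S. S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
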